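# Self-tuning recurrent networks for compressive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast an analog network of bounded gain can recover a sparse signal. We first show that fixed activation functions are an obstacle. A stable network of any size needs a time growing as a power of the signal amplitude if its nonlinearities saturate, and as a power of the inverse amplitude if they are smooth at rest. We then construct a time-invariant network of hyperbolic tangent neurons with a fixed slope, in which one extra neuron sets the saturation level. Suppose that the signal satisfies a sharpness inequality whose constants are known to the designer. Then the error decays exponentially from every initial state, down to a multiple of the unknown noise level plus an optional bias. Without noise and bias, recovery is exact. For Gaussian measurements of a fixed sparse signal, this holds with high probability at any fixed relative distance above the Donoho–Tanner threshold, with a rate that depends only on that distance. With a positive bias, the network is globally asymptotically stable for every matrix and constant input, and it tracks Lipschitz time-varying signals that satisfy the sharpness inequality.

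**Keywords:** Neural circuit; Stability; Settling time; Phase transition

## 1. Introduction

Analog neural circuits for optimization were introduced to deliver solutions in real time [1,2]. Stability guarantees that a circuit settles, but the practical question is how long this takes. That question has meaning only when the gain is bounded, since multiplying a vector field by a constant makes any network faster.

Leung, Sum and Constantinides [3] applied Lagrange programming neural networks (LPNNs) to compressive sampling. They replaced the absolute value by $\ln(\cosh(ax))/a$, and proved global stability for exact measurements and local stability for noisy ones. In their experiments good accuracy required a large gain $a$, and the settling time was only observed numerically. Later LPNNs removed the approximation [4] and achieved global stability [5]. The locally competitive algorithm (LCA) [6] has convergence and tracking bounds under restricted isometry assumptions [7,8], with an error that depends on its threshold. Related networks have a linear transient followed by an exponential one [9]. Fixed-time flows [10] use vector fields that are not Lipschitz.

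For $l_1$ recovery from Gaussian measurements, the number of measurements needed is the Donoho–Tanner threshold [11,12]. Several digital algorithms converge geometrically up to it. Approximate message passing does so from a prescribed start in the large-system limit [13]. Projected gradient descent does so when the $l_1$ norm of the signal is supplied [14]. Restart schemes do so by running an inner solver in scheduled stages [15–17]. To our knowledge, no such guarantee is available for a free-running circuit of bounded gain, with no clock and no reset.

This paper provides one. We show that networks with fixed activations, including the first model of [3] and the LCA, cover a range of amplitudes that grows only polynomially with time (Theorem 1). We then let the network control the saturation level of its own neurons. With a positive bias it is globally stable for all data (Theorem 2). Under a sharpness condition, its settling time is logarithmic in both amplitude and accuracy (Theorem 3), and it tracks moving signals (Theorem 4). For Gaussian matrices the condition holds up to the Donoho–Tanner threshold, with a dimension-free rate (Theorem 5). The rate is linear in the sharpness constant, as for restart schemes [16].

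Several ingredients are borrowed. A decreasing threshold was tested in [7]. Jointly convex estimation of a signal and a scale goes back to Huber; see [18,19]. Momentum and smoothing come from [20,21], and scalar variables driven by kinetic energy appear in thermostats [22]. The new step is to include the kinetic energy in the jointly convex function. The saturation level then rises by itself whenever it has fallen too early, so no schedule is needed.

Section 2 fixes the notation. Section 3 contains the lower bound, the model and its analysis. Section 4 treats random matrices, and Section 5 closes the paper.

## 2. Background

### 2.1. Compressive sampling

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A signal $x^\circ\in\mathbb R^n$ is observed through

$$b=\Phi x^\circ+\xi,\qquad \Phi\in\mathbb R^{m\times n},\quad m<n. \tag{1}$$

For $\xi=0$, basis pursuit (BP) minimizes $|x|_1$ subject to $\Phi x=b$. Let $\partial|x^\circ|_1=\{p\in[-1,1]^n:p^Tx^\circ=|x^\circ|_1\}$. For $\kappa>0$ and $0<\gamma\le1$, we say that $x^\circ$ has *margin* $(\kappa,\gamma)$ if

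$$\frac1\kappa\max_{p\in\partial|x^\circ|_1}p^Th+|\Phi h|\ \ge\ \gamma|h|\qquad\text{for all }h\in\mathbb R^n. \tag{2}$$

This is the sharpness condition of [16], written with directional derivatives. By compactness of the unit sphere and piecewise linearity of the $l_1$ norm, $x^\circ$ has some margin exactly when it is the unique BP solution.

For $1\le k<n$ and a standard normal variable $g$, define

$$d=\min_{\tau>0}\left\{k(1+\tau^2)+(n-k)\,\mathbb E(|g|-\tau)_+^2\right\}. \tag{3}$$

From now on $\tau$ denotes the minimizer. Since $\mathbb E(|g|-u)_+^2\le e^{-u^2/2}$ for $u\ge0$, we have $d\le2k\ln(n/k)+2k$.

The number $d$ is the Donoho–Tanner threshold [11,12]. Let $\Phi$ be Gaussian, let $x^\circ$ have $k$ nonzero entries, and let $n\to\infty$ with $k/n$ and $c>0$ fixed. If $m\ge(1+c)d$, then BP recovers $x^\circ$ with probability tending to one. If $m\le(1-c)d$, then with probability tending to one the row space of $\Phi$ misses $\partial|x^\circ|_1$, so $x^\circ$ is not a BP solution.

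### 2.2. Lagrange programming neural networks

With slope $a$ and saturation level $\theta$, the LPNN for smoothed BP is

$$\frac{dx}{dt}=-\theta\tanh(ax/\theta)+\Phi^T\lambda,\qquad \frac{d\lambda}{dt}=b-\Phi x. \tag{4}$$

The model of [3] has $\theta=1$. A large $\theta$ leaves small signals in the linear range of the neurons. A small $\theta$ limits the speed of motion along the kernel of $\Phi$. This conflict is not special to (4), as we show next.

## 3. Self-tuning networks for compressive sampling

### 3.1. Fixed activation functions

Consider a network with a state $q$ of any finite dimension and an output $\hat x$:

$$\frac{dq}{dt}=Aq+A_1b+N_1(q,b),\qquad \hat x=Wq+W_1b+N_2(q,b),\qquad q(0)=0. \tag{5}$$

Solutions are assumed to exist for all $t\ge0$. With $e_j$ the coordinate vectors, put

$$\beta=\sqrt{1-m/n},\qquad \Gamma=1+(1+\|W\|)\int_0^t\|e^{As}\|\,ds,$$

and $c_1=\max\{1,\max_j(|A_1\Phi e_j|+|\Phi e_j|)\}$.

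**Theorem 1.** *Fix $t\ge0$ and $K,\alpha>0$. Assume one of the following.*

*(a) $|N_1|,|N_2|\le K$ everywhere, and $\alpha\ge2K\Gamma/\beta$.*

*(b) $|N_1|,|N_2|\le K(|q|+|b|)^2$ everywhere, and $\alpha\le\beta/(8Kc_1^2\Gamma^3)$.*

*Then for some $j$, the input $b=\alpha\Phi e_j$ gives $|\hat x(t)-\alpha e_j|\ge\beta\alpha/2$.*

*Moreover, $\Gamma$ grows at most polynomially in $t$ if the network is stable for $b=0$. Here stability means that all trajectories are bounded in case (a), and that $q=0$ is Lyapunov stable in case (b).*

**Proof.** Let $\bar q$ be the state of the linear network obtained by deleting $N_1$ and $N_2$. Its output at time $t$ is $Tb$ for some matrix $T$. The matrix $I-T\Phi$ is the identity on $\ker\Phi$, so its squared Frobenius norm is at least $n-m$. Hence $|T\Phi e_j-e_j|\ge\beta$ for some $j$. Fix this $j$.

Suppose that $|N_1|,|N_2|\le\eta$ along the trajectory. By variation of constants, the states of the two networks differ by at most $\eta\Gamma$ up to time $t$, and so do their outputs. It therefore suffices to obtain $\eta\Gamma\le\beta\alpha/2$.

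In case (a), take $\eta=K$. In case (b), we have $|\bar q|+|b|\le c_1\alpha\Gamma$. As long as $|q|+|b|\le2c_1\alpha\Gamma$, we may take $\eta=4Kc_1^2\alpha^2\Gamma^2$. Then $\eta\Gamma\le\beta\alpha/2<c_1\alpha\Gamma$, so the level $2c_1\alpha\Gamma$ is not reached on $[0,t]$.

Finally, suppose that $A$ has an eigenvalue with real part $\omega>0$. In case (a), the component $\zeta$ of $q$ along a corresponding unit left eigenvector satisfies $d|\zeta|/dt\ge\omega|\zeta|-K$, so some trajectory is unbounded. In case (b), the rest state is unstable by linearization. A stable network has no such eigenvalue, and $\|e^{As}\|$ is polynomially bounded. □

Both cases apply to (4), with $K=\theta\sqrt n$ and $K=a^2/\theta$ respectively. Both linear parts satisfy $\|e^{As}\|\le1$. If $\Phi$ has unit columns, the amplitudes at which all signals $\alpha e_j$ are recovered with relative error below $\beta/2$ therefore span a ratio of at most

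$$64\,a^2\sqrt n\,(1+2t)^4/\beta^2,$$

whatever the value of $\theta$. Both cases also apply to the soft-threshold LCA.

### 3.2. The neural model

The new model has $n$ variable neurons $x$, $n$ velocity neurons $v$, and one level neuron $\rho>0$. Its parameters are $a,\kappa,\mu>0$ and a bias $\varepsilon\ge0$. The dynamics are

$$\frac{dx}{dt}=v, \tag{6a}$$

$$\frac{dv}{dt}=-\mu v-\frac\rho\kappa\tanh\Big(\frac{a\kappa x}{\rho}\Big)+\Phi^T(b-\Phi x), \tag{6b}$$

$$\frac{d\rho}{dt}=\mu(R-\rho). \tag{6c}$$

To define $R\ge0$, put $r=b-\Phi x$, $z=a\kappa x/\rho$ and $S=\sum_i\psi(z_i)$, where $\psi(u)=u\tanh u-\ln\cosh u\in[0,\ln2]$. Then

$$R^2=\frac{|r|^2+|v|^2+\varepsilon^2}{2}+\frac{\rho^2S}{a\kappa^2}. \tag{7}$$

The level neuron is thus a low-pass filter following a root-mean-square detector. The activation in (6b) has maximal slope $a$ at all times. Only its saturation level $\rho/\kappa$ changes.

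The gain of the whole network is bounded. The functions $\tanh u-u\operatorname{sech}^2u$, $\sqrt\psi$, $(\sqrt\psi)'$ and $u(\sqrt\psi)'$ are bounded on $u\ne0$. Also, $R$ is the norm of the vector with entries $r/\sqrt2$, $v/\sqrt2$, $\varepsilon/\sqrt2$ and $\rho\sqrt{\psi(z_i)}/(\kappa\sqrt a)$. Hence (6) is globally Lipschitz on $\rho>0$. For $L\ge\max\{1,\|\Phi\|\}$, $a=16L^2$ and $\mu\le1$, differentiation gives a Lipschitz constant

$$O(L+\sqrt n/\kappa) \tag{8}$$

in the variables $(Lx,v,\rho)$, independently of $b$ and $\varepsilon$. Since $\rho(t)\ge\rho(0)e^{-\mu t}$, solutions exist for all $t\ge0$.

Define

$$F(x,\rho)=\frac{\rho}{a\kappa^2}\sum_i\ln\cosh z_i,\qquad H=F+\frac{|r|^2+|v|^2+\varepsilon^2}{2\rho}+\rho. \tag{9}$$

With $y=\tanh z$, we have

$$\nabla_xF=\frac y\kappa,\qquad \partial_\rho F=-\frac{S}{a\kappa^2},\qquad \frac{y^Tx}{\kappa}=F+\frac{\rho S}{a\kappa^2}. \tag{10}$$

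For a scalar $p\in[-1,1]$, Jensen's inequality with weights $(1\pm p)/2$ and the bound $\ln(1\pm p)\le\pm p$ give $\ln\cosh u\ge pu-p^2$. Therefore

$$F(x,\rho)\ge\frac{p^Tx}{\kappa}-\frac{\rho|p|^2}{a\kappa^2}\qquad\text{for all }p\in[-1,1]^n. \tag{11}$$

By (10), equation (6b) reads $dv/dt=-\mu v-\rho\nabla_xH$, and $\partial_\rho H=1-R^2/\rho^2$. For constant $b$, it follows that

$$\frac{dH}{dt}=-\frac{\mu|v|^2}{\rho}-\frac{\mu(R-\rho)^2(R+\rho)}{\rho^2}\le-\mu Q,\qquad Q:=\frac{|v|^2+(R-\rho)^2}{\rho}. \tag{12}$$

**Theorem 2.** *Let $\varepsilon>0$. For every $\Phi$, every constant $b$ and all $a,\kappa,\mu>0$, network (6) has a unique equilibrium. It is globally asymptotically stable on $\rho>0$.*

**Proof.** Each term of $H$ is linear or is the perspective of a convex function of affine arguments, so $H$ is jointly convex. Along a segment on which $\rho$ varies, $\varepsilon^2/(2\rho)$ is strictly convex. For fixed $\rho$, the function $F+|v|^2/(2\rho)$ is strictly convex. Thus $H$ is strictly convex.

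On a sublevel set of $H$, the level $\rho$ is bounded above and away from zero, and $v$ is bounded. So is $x$, by (11). The sublevel sets are therefore compact, and $H$ has exactly one critical point.

The equilibria of (6) are the critical points of $H$. On an invariant set where $dH/dt=0$, we have $v=0$ and $R=\rho$, and (6b) then gives $\nabla_xH=0$. Lyapunov's theorem and LaSalle's invariance principle yield the claim. □

At the equilibrium $(x^*,0,\rho^*)$, we have $\tanh(a\kappa x^*/\rho^*)=(\kappa/\rho^*)\Phi^T(b-\Phi x^*)$. So $x^*$ solves the smoothed noisy problem of [3], with a smoothing parameter and a residual bound chosen by the network.

### 3.3. Sparse signals and noisy measurements

For a target margin $(\kappa,\gamma)$, we use that value of $\kappa$ in (6) and choose

$$L\ge\max\{1,\|\Phi\|\},\qquad a\ge16L^2,\qquad 0<\mu\le\gamma/300. \tag{13}$$

These choices involve neither the signal amplitude, the noise level nor the desired accuracy.

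**Theorem 3.** *Let $x^\circ$ have margin $(\kappa,\gamma)$, and assume (1) and (13). Let $\varepsilon\ge0$ and $D=\sqrt{|\xi|^2+\varepsilon^2}$. For any initial state with $\rho(0)>0$, put $E_0=H|_{t=0}-|x^\circ|_1/\kappa+D$. Then for all $t\ge0$,*

$$\gamma\,|x(t)-x^\circ|\ \le\ \frac{5E_0^2}{\rho(0)}\,e^{-\mu t/800}+400D. \tag{14}$$

The proof uses two lemmas, in which we allow the signal to move. Assume (13), and let $x^\circ(t)$ and $b(t)=\Phi x^\circ(t)+\xi(t)$ be Lipschitz. Assume that each $x^\circ(t)$ has margin $(\kappa,\gamma)$, and that for constants $D$ and $\nu$,

$$|\xi|^2+\varepsilon^2\le D^2,\qquad \max\Big\{\Big|\frac{db}{dt}\Big|,\ \Big|\frac{dx^\circ}{dt}\Big|,\ \frac1\kappa\Big|\frac{dx^\circ}{dt}\Big|_1\Big\}\le\nu. \tag{15}$$

Statements about derivatives hold almost everywhere. Define

$$h=x-x^\circ,\qquad E=H-|x^\circ|_1/\kappa+D,\qquad Z=\mu\,v^Th,\qquad B=\nu/\mu.$$

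A dot denotes the derivative with respect to $s=\mu t$. Thus $\dot\rho=R-\rho$.

**Lemma 1.** *Under these assumptions,*

$$E\ge\gamma|h|+\rho/4,\qquad |Z|\le RE/200, \tag{16}$$

$$\dot E\le-Q+B\big(1+\sqrt2R/\rho\big), \tag{17}$$

$$\dot Z+Z\le-\tfrac12\rho E+8\rho Q+\rho D+\sqrt2R(D+B). \tag{18}$$

**Proof.** The left side of (2) is the support function of the compact convex set $\kappa^{-1}\partial|x^\circ|_1+\{\Phi^Tu:|u|\le1\}$. This set therefore contains the ball of radius $\gamma$. Choose a unit vector $e$ with $e^Th=|h|$, and write $\gamma e=p/\kappa+\Phi^Tu$ with $p\in\partial|x^\circ|_1$ and $|u|\le1$. Then $|p|\le2\kappa L$, and (11) gives

$$F\ge|x^\circ|_1/\kappa+\gamma|h|-|\Phi h|-\rho/4.$$

Since $\Phi h=\xi-r$, we have $|\Phi h|\le D+|r|\le D+|r|^2/(2\rho)+\rho/2$. This proves the first part of (16). The second follows from $|v|\le\sqrt2R$ and $\sqrt2\mu/\gamma\le1/200$.

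The motion of $b$ and $x^\circ$ adds at most $\nu|r|/\rho+\nu$ to the bound (12) for $dE/dt$. As $|r|\le\sqrt2R$, we obtain (17).

For (18), the dynamics give

$$\dot Z+Z=|v|^2-v^T\frac{dx^\circ}{dt}-\frac\rho\kappa\,y^T(x-x^\circ)-|r|^2+r^T\xi.$$

From (7), (9) and (10),

$$\frac\rho\kappa\,y^Tx=\rho H-\rho^2+R^2-|r|^2-|v|^2-\varepsilon^2.$$

Furthermore, $y^Tx^\circ\le|x^\circ|_1$ and $\nu\le B$, and the Cauchy–Schwarz inequality gives $\varepsilon^2+r^T\xi\le\sqrt2RD$. Hence

$$\dot Z+Z\le-\rho E+(\rho^2-R^2)+2|v|^2+\rho D+\sqrt2R(D+B).$$

Finally, using $\rho\le4E$,

$$\rho^2-R^2\le2\rho(\rho-R)\le\rho^2/8+8(\rho-R)^2\le\rho E/2+8(\rho-R)^2.$$

This yields (18). □

For integers $j\ge0$, let $E_j$ and $\rho_j$ be the values at $s=j$, and put $\ell_j=\ln(\rho_{j+1}/\rho_j)$. Then

$$\int_j^{j+1}\frac R\rho\,ds=1+\ell_j\ge0. \tag{19}$$

We call the interval $[j,j+1]$ *calm* if $\ell_j\le1$. On any other interval the level grows by a factor greater than $e$.

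**Lemma 2.** *On a calm interval,*

$$E_{j+1}\le\big(1-\tfrac1{400}\big)E_j+D+5B. \tag{20}$$

**Proof.** By (19), the last term of (17) has integral at most $4B$ over the interval. So on this interval

$$E_{j+1}-4B\le E(s)\le E_j+4B,\qquad \int_j^{j+1}Q\,ds\le E_j-E_{j+1}+4B. \tag{21}$$

Let $w=e^s\rho$ and $\bar w=w(j+1)$. Then $\dot w=e^sR\ge0$. Since the interval is calm and $e^2<7.5$, we have $\bar w/7.5\le w\le\bar w$ on it. Lemma 1 gives

$$\frac{d}{ds}(e^sZ)\le-\tfrac12wE+8wQ+wD+\sqrt2\,\dot w(D+B),\qquad |e^sZ|\le\frac{\dot wE}{200}. \tag{22}$$

Multiply the first inequality by $\chi(s)=(s-j)(j+1-s)$ and integrate over $[j,j+1]$. The function $\chi$ vanishes at both ends, and satisfies $0\le\chi\le1/4$, $|\dot\chi|\le1$ and $\int\chi\,ds=1/6$.

After integration by parts, the left side is at least $-\bar w(E_j+4B)/200$. Since $E\ge0$, (21) shows that the right side is at most

$$\bar w\left[-\frac{E_{j+1}-4B}{90}+2(E_j-E_{j+1}+4B)+D+B\right].$$

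Dividing by $\bar w$ and collecting terms, we get

$$\big(2+\tfrac1{90}\big)E_{j+1}\le\big(2+\tfrac1{200}\big)E_j+D+10B,$$

which implies (20). □

**Proof of Theorem 3.** Here $B=0$, so $E$ is nonincreasing. Let $J=\lfloor\mu t\rfloor$, and suppose that $J_c$ of the first $J$ intervals are calm. Induction on (20) gives

$$E_J\le e^{-J_c/400}E_0+400D.$$

Calm intervals have $\ell_j\ge-1$, and the others have $\ell_j>1$. Since $\rho_J\le4E_J\le4E_0$,

$$J-2J_c\le\ln(\rho_J/\rho_0)\le\ln(4E_0/\rho_0).$$

Using $4E_0/\rho_0\ge1$ and $J>\mu t-1$, we obtain

$$e^{-J_c/400}\le(4E_0/\rho_0)^{1/800}e^{-J/800}\le(5E_0/\rho_0)\,e^{-\mu t/800}.$$

Now (14) follows from $\gamma|h(t)|\le E_J$. □

For example, take $\xi=0$ and $\varepsilon=0$, and start at $x=v=0$, $\rho=1$. Then $E_0\le1+|b|^2/2$. The network converges to $x^\circ$ exactly, although its slope is finite. The range of amplitudes recovered by time $t$ grows exponentially in $t$, in contrast with Theorem 1. Since (14) holds from every state, a new input requires no reset.

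### 3.4. Time-varying signals

**Theorem 4.** *Let $\varepsilon>0$ and assume (13). Let $x^\circ(t)$ and $b(t)$ be Lipschitz and satisfy (15), and let each $x^\circ(t)$ have margin $(\kappa,\gamma)$. There is an absolute constant $C$ such that, from every initial state with $\rho(0)>0$,*

$$\limsup_{t\to\infty}|x(t)-x^\circ(t)|\le\frac C\gamma\left[D+\frac\nu\mu\ln\Big(2+\frac{\nu}{\mu\varepsilon}\Big)\right]. \tag{23}$$

**Proof.** Theorem 3 covers $\nu=0$, so let $B>0$. Since $R\ge\varepsilon/\sqrt2$, we have $\rho\ge\varepsilon/2$ after a finite time, and we consider only later times.

Define $U=E+6B\ln(B/\rho)$. From $\rho\le4E$ and $\ln u\le u/48+3$, we get

$$U\ge E/2-18B. \tag{24}$$

For $j\le s\le j+1$, let $\ell=\ln(\rho(s)/\rho_j)\ge-1$. Integrating (17) gives $E(s)-E_j\le B(3+2\ell)$, so

$$U(s)-U_j\le B(3-4\ell)\le7B. \tag{25}$$

In particular, $U_{j+1}\le U_j-B$ on an interval that is not calm. On a calm interval, Lemma 2 gives $U_{j+1}-U_j\le-E_j/400+D+11B$.

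Thus $U$ falls by at least $B$ on every interval, except possibly on calm intervals with $E_j\le M:=400(D+12B)$. After such an interval $E_{j+1}\le M$, and hence

$$U_{j+1}\le M+6B\ln(2B/\varepsilon). \tag{26}$$

Since $U$ is bounded below, one such interval occurs. By induction, (26) then holds for all later $j$. Combining it with (24), (25) and (16) proves (23). □

The network is given neither the speed $\nu$ nor the noise level.

### 3.5. Other signal models and activation functions

Let $f(x)=\max_{p\in\mathcal P}p^Tx$, where $\mathcal P$ is compact, convex and symmetric. Examples are the $l_1$ norm of a linear transform of $x$, total variation and the nuclear norm. Replace $\tanh z$ by the Euclidean projection $y$ of $z$ onto $\mathcal P$, and set

$$S=|y|^2/2,\qquad F(x,\rho)=\max_{p\in\mathcal P}\Big\{\frac{p^Tx}{\kappa}-\frac{\rho|p|^2}{2a\kappa^2}\Big\}.$$

The unique maximizer is $y$, so (10) holds. Inequality (11) holds for $p\in\mathcal P$, and $y^Tx^\circ\le f(x^\circ)$. The lemmas use no other property of the activation. The vector field is locally Lipschitz with linear growth, so solutions again exist for all time. Theorems 3 and 4 therefore hold with $f$ in place of $|\cdot|_1$ throughout.

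## 4. Random measurement matrices

### 4.1. Gaussian matrices

**Theorem 5.** *Let $\Phi$ have independent $N(0,1/m)$ entries. With $d$ and $\tau$ from (3), suppose that*

$$\Delta:=\frac{\sqrt{m-1}-\sqrt d}{\sqrt m}>0.$$

*Choose $\kappa=\sqrt m/\tau$, $L=2+\sqrt{n/m}$, $a=16L^2$ and $\mu=\Delta/600$. Fix $x^\circ$ with at most $k$ nonzero entries. With probability at least $1-2e^{-\Delta^2m/8}$, the bound (14) holds with $\gamma=\Delta/2$ for all $\xi$, all $\varepsilon\ge0$ and all initial states, and the Lipschitz constant (8) is $O(\sqrt{n/k})$.*

*On this event, if $|b|\le1$, $D\le1$ and the network starts at $x=v=0$, $\rho=1$, then*

$$|x(t)-x^\circ|\le\frac C\Delta\left(e^{-c\Delta t}+|\xi|+\varepsilon\right), \tag{27}$$

*where $c,C>0$ are absolute constants.*

**Proof.** We verify the margin by a standard comparison argument, as in [23]. Let $\omega(h)=\tau\max_{p\in\partial|x^\circ|_1}p^Th$ and $G=\sqrt m\,\Phi$, and put

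$$X=\min_{|h|=1}\{|Gh|+\omega(h)\}.$$

Let $g_0\in\mathbb R$, $g_1\in\mathbb R^m$ and $g_2\in\mathbb R^n$ be standard Gaussian, independent of each other and of $G$. Gordon's inequality [24] states that for continuous $\omega$ and every real $u$,

$$\Pr(X+g_0\ge u)\ge\Pr\Big(|g_1|+\min_{|h|=1}\{g_2^Th+\omega(h)\}\ge u\Big).$$

The last minimum is at least $-\operatorname{dist}(-g_2,\tau\,\partial|x^\circ|_1)$. In the expected square of this distance, each nonzero coordinate of $x^\circ$ contributes $1+\tau^2$, and each zero coordinate contributes $\mathbb E(|g|-\tau)_+^2\le1$. The total is at most $d$. Since $\mathbb E|g_1|\ge\sqrt{m-1}$, we obtain $\mathbb EX\ge\Delta\sqrt m$.

The variable $X$ is a 1-Lipschitz function of $G$. By Gaussian concentration, $X\ge\Delta\sqrt m/2$ except with probability $e^{-\Delta^2m/8}$. This is (2) with $\gamma=\Delta/2$. Likewise, $\mathbb E\|G\|\le\sqrt m+\sqrt n$ gives $\|\Phi\|\le L$ except with probability $e^{-m/2}$.

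Theorem 3 now applies, and $E_0\le3$ in the stated special case. Finally, $k(1+\tau^2)\le d<m$ gives $\kappa^2>k$ and $m>k$, which bounds (8). □

Thus, for fixed $k/n$ and $\Delta$, a network whose gain is independent of $n$ reaches accuracy $\eta$ on noiseless normalized inputs in time $O(\ln(1/\eta))$. No lower bound on the nonzero entries is needed.

The margin depends only on the sign pattern of the signal. Consider a $k$-sparse path chosen independently of $\Phi$ that visits at most $P$ sign patterns. By a union bound, the margin and parameter assumptions of Theorem 4 hold for it with probability at least $1-(P+1)e^{-\Delta^2m/8}$.

The threshold $d$ cannot be lowered for the equilibria of Theorem 2. Let $b=\Phi x^\circ$ with $x^\circ\ne0$, and suppose that $x^*\to x^\circ$ as $\varepsilon\to0$ with the other parameters fixed. Then $r\to0$, and the equilibrium equation $\rho^*y=\kappa\Phi^Tr$ forces $\rho^*\to0$. Any limit point of $y$ then lies both in the row space of $\Phi$ and in $\partial|x^\circ|_1$. By Section 2.1, this has vanishing probability for a signal with $k$ nonzero entries when $k/n$ is fixed and $m\le(1-c)d$.

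### 4.2. Random sign matrices

The experiments in [3] use random signs. Let $\Phi$ have independent uniform entries $\pm1/\sqrt m$. By [25, Theorems 4.25, 6.13 and 9.2], there are absolute constants $c,C,C_1>0$ and $C_2\ge1$ with the following property. If $m\ge Ck\ln(en/k)$, then with probability at least $1-2e^{-cm}$,

$$|h|\le\frac{C_1}{\sqrt k}\big(|x^\circ+h|_1-|x^\circ|_1\big)+C_2|\Phi h|$$

for all $k$-sparse $x^\circ$ and all $h$. Rescaling $h$ toward zero gives the margin $(C_2\sqrt k/C_1,\,1/C_2)$. With (13), Theorems 3 and 4 then apply to all $k$-sparse signals simultaneously, and $\mu$ can be an absolute constant.

## 5. Conclusion

Stable networks with fixed saturating activations are polynomially slow on large signals, and those with fixed smooth activations are polynomially slow on small ones. A network that controls its saturation level avoids both limits. Under the margin condition it settles in logarithmic time from every state, at a fixed slope and without knowing the noise level. For a fixed sparse signal and Gaussian measurements, this holds up to the Donoho–Tanner threshold.

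The design needs the margin constants, which for Gaussian matrices follow from $m$, $n$ and a sparsity bound. With noise, the rate describes the approach to the error level $O(D/\gamma)$ and not the final approach to the equilibrium. The numerical constants are not optimized, and no circuit has been simulated. It remains open whether a single time-invariant network can also tune $\mu$ without losing the rate.
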